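# Dynamic Regret on Every Interval with the Best Preconditioner in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lu and Yang (2020) showed that one online algorithm can have low dynamic regret on every interval, and asked for data-dependent versions of this guarantee that exploit structure such as sparsity. The refinements known so far use a single norm, so they cannot benefit when the comparator drifts in directions where the gradients are small. We give a deterministic polynomial-time algorithm that, on every interval, matches the dynamic regret bound of gradient descent with the *best preconditioner in hindsight*, up to logarithmic factors and the loss range of one round. It works on any compact convex domain. This extends the bounds of diagonal AdaGrad, full-matrix AdaGrad and one-sided Shampoo to moving comparators and arbitrary intervals. In the diagonal case, a simpler method adapts to a separate unknown path-length in each coordinate, with no logarithm on the path term. Lower bounds show that both results are optimal up to logarithmic factors, for every profile of gradients and drift.

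## 1 Introduction

In online convex optimization (OCO), a learner picks an action $W_t$ from a convex set $\Omega$ in rounds $t=1,\dots,T$, and then pays $f_t(W_t)$ for a convex function $f_t$ chosen by an adversary. When the environment changes, a natural performance measure is the dynamic regret on an interval $I=[r,s]$ against comparators $U_r,\dots,U_s\in\Omega$:
$$
\mathrm{Reg}_I=\sum_{t\in I}f_t(W_t)-\sum_{t\in I}f_t(U_t).
$$
The case $I=[T]$ is the dynamic regret of Zinkevich (2003). The case of a constant comparator is the strongly adaptive regret of Daniely et al. (2015).

Zhang, Lu and Yang (2020) obtained $\mathrm{Reg}_I=O(\sqrt{|I|(\log T+P_I)})$ for all intervals, where $P_I$ is the Euclidean path-length of the comparators. They left open whether such guarantees can be made data-dependent in the manner of AdaGrad (Duchi et al., 2011). Later work replaced $|I|$ by the sum of squared gradient norms (Cutkosky, 2020a). That bound still multiplies the total drift by the total gradient energy, so a weight that drifts on a rare feature is charged for the gradients of all the frequent features.

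Preconditioned gradient descent shows what one might hope for. Let the actions be $d\times n$ matrices, with operator norm $\|\cdot\|$ and nuclear norm $\|\cdot\|_*$, and write $\|A\|_H^2=\operatorname{tr}(A^\top HA)$ for $H\succ0$. Let $\nabla_t$ be a subgradient of $f_t$ at $W_t$, and let $D$ be the diameter of $\Omega$ in operator norm. If $W_{t+1}$ is the $\|\cdot\|_H$-projection of $W_t-H^{-1}\nabla_t$ onto $\Omega$, the usual telescoping argument gives
$$
\mathrm{Reg}_I\le D^2\operatorname{tr}H+D\sum_{t=r}^{s-1}\|H(U_{t+1}-U_t)\|_*+\sum_{t\in I}\|\nabla_t\|_{H^{-1}}^2. \tag{1}
$$
Encoding a vector as a row, a diagonal matrix or a column makes $H$ a scalar, diagonal or full preconditioner. General matrices give one-sided Shampoo, and block-diagonal matrices give its layerwise version.

The best $H$ in (1) depends on the interval and on the unobserved comparators, and the two standard tools do not find it.

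- **Aggregating experts.** A grid of diagonal preconditioners has size exponential in $d$, and a grid of full ones has size exponential in $d^2$.
- **Removing the constraints.** One could learn the coordinates separately and enforce feasibility by the reduction of Cutkosky and Orabona (2018). However, that reduction is tied to one norm. At a boundary with normal $(1,d^{-1/2},\dots,d^{-1/2})$, its Euclidean version turns the gradient $(-1,0,\dots,0)$ into a vector with $\ell_1$-norm of order $\sqrt d$.

In this paper, we show that the infimum of (1) over all $H\succ0$ is attainable up to logarithmic factors, on all intervals and on any compact convex domain. Our first method treats the diagonal case. Its path term is
$$
6\sum_{i=1}^d\sqrt{D\,P_{I,i}\,V_{I,i}},
$$
where $P_{I,i}$ and $V_{I,i}$ are the path-length and the sum of squared gradients in coordinate $i$. Our second method competes with every $H\succ0$, and replaces the middle term of (1) by a smaller quadratic variation. Together with a lower bound, it identifies the minimax regret as $\widetilde\Theta(\|Q^{1/2}V^{1/2}\|_*)$, where $V$ is the second-moment matrix of the gradients and $Q\succeq D^2\mathbf I$ bounds the quadratic variation of the comparators.

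Neither method selects a preconditioner. Each one forecasts the gradient and plays a best response, choosing the forecasts so that their errors satisfy self-normalized concentration inequalities deterministically.

## 2 Related Work

### 2.1 Dynamic Regret

Zinkevich (2003) introduced the path-length, and Zhang et al. (2018) established the minimax rate $\Theta(\sqrt{T(1+P_T)})$. For smooth losses, Zhao et al. (2024) replace $T$ by the gradient variation or the comparator's loss.

Coordinatewise results are more limited. The bound of Nazari et al. (2022) is linear in the coordinate path-lengths. Ahn et al. (2024) treat the coordinates separately and tune a discount factor to the drift. Zhang et al. (2023) expand the comparator in Haar wavelets in the unconstrained setting, and we use a similar dyadic expansion.

### 2.2 Adaptive Regret

Adaptive regret goes back to Hazan and Seshadhri (2007). Daniely et al. (2015) made it sensitive to the interval length, and Jun et al. (2017) obtained $O(\sqrt{|I|\log T})$.

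Preconditioned bounds for static regret are due to Duchi et al. (2011) and McMahan and Streeter (2010), with refinements by Cutkosky (2020b). Versions for matrix actions appear in Gupta et al. (2018), Xie et al. (2025) and An et al. (2025). Lu et al. (2022) prove a full-matrix AdaGrad bound on every interval. Their comparator is constant on the interval, so the right preconditioner is a function of the observed gradients.

### 2.3 Combining the Two Measures

Dynamic regret on all intervals is studied by Zhang et al. (2020), Cutkosky (2020a), Zhao et al. (2025) and Xie et al. (2026). The closest result to ours is Cutkosky's bound, whose main term is $\widetilde O\big(\sqrt{D(D+P_I)\sum_{t\in I}\|\nabla_t\|_2^2}\big)$. Wang, Zhao and Zhou (2026) show that optimal adaptive regret does not by itself imply optimal dynamic regret, and that it does after the domain is enlarged. Wang et al. (2026) give a related reduction from switching regret. These results all use a single fixed norm.

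Our algorithms belong to the tradition of defensive forecasting (Vovk et al., 2005). Turning martingale inequalities into online algorithms is the theme of Foster et al. (2018), and responding to unbiased forecasts is that of Noarov et al. (2023). We use Lieb's concavity theorem as Tropp (2011) does for the matrix Freedman inequality, and we clip gradients at their observed scale following Cutkosky (2019).

## 3 Our Methods

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\mathbf I$ for the identity, and $V_I=\sum_{t\in I}\nabla_t\nabla_t^\top$. The notation $O(\cdot)$ hides only absolute constants.

**Assumption 1.** The subgradients satisfy $\|\nabla_t\|_*\le G$.

**Assumption 2.** The set $\Omega\subset\mathbb R^{d\times n}$ is compact and convex, contains $0$, and satisfies $\|W-W'\|\le D$ for all $W,W'\in\Omega$.

The learner knows $D$, $G$ and $T$. In the algorithms and the proofs of the upper bounds, we rescale so that $D=G=1$. We also append zero losses so that $T\ge2$ is a power of two, and set $\delta=1/(dT)$.

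### 3.1 The Common Framework

Let $\mathcal D$ be the set of dyadic intervals $[(i-1)2^k+1,\,i2^k]\subseteq[T]$. We call $K\in\mathcal D$ *active* in round $t$ if $t\in K$.

**Forecasts.** A forecast in round $t$ is a tuple $m$ in a compact convex set $\mathcal M_t$ that is determined by the earlier rounds. Its components are a matrix $M$, a scalar $\nu$, and, for each active $K$, a scalar $e_K$ and some further components that depend on the method. The further components define a matrix $R_K$, linear in $m$, which we call the *regular part*. Every forecast satisfies
$$
\|M\|_*^2\le\nu\le1,\qquad \|M-R_K\|_*\le e_K\le E, \tag{2}
$$
where the method specifies $E$. We write $M(m)$, $\nu(m)$ and so on for the components of $m$.

After observing $\nabla_t$, the learner forms an *outcome* $o_t\in\mathcal M_t$ with
$$
M(o_t)=\nabla_t,\qquad \nu(o_t)=\|\nabla_t\|_*^2,\qquad e_K(o_t)=\|\nabla_t-R_K(o_t)\|_*.
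$$

**Monitors.** A monitor records one kind of forecast error on an interval $K\in\mathcal D$. Its state is a symmetric matrix $Y$, initially $0$, and a normalizer $N\succ0$ of the same order. Before each round $t\in K$, it specifies a linear map $X_t$ into symmetric matrices such that $-N/2\preceq X_t(m)\preceq N/2$ on $\mathcal M_t$. If the learner's forecast is $m_t$, the monitor updates
$$
Y\leftarrow Y+X_t(o_t)-X_t(m_t)-X_t(o_t)N^{-1}X_t(o_t). \tag{3}
$$
It may then *relax*, which means replacing $(Y,N)$ by a pair $(Y',N')$ of the same order with $N'\succ0$ and
$$
n_+(Y'-zN')\le n_+(Y-zN)\quad\text{for all }z\in(0,L]. \tag{4}
$$
Here $n_+$ counts positive eigenvalues, and $L$ is defined below. Increasing $N$ is always a relaxation.

A *budget monitor* for a component $q\in[0,N/2]$ is a scalar monitor with $X_t=-q$. In both methods, every $K$ has a budget monitor for $\nu$ with $N=2$, and one for $e_K$ with $N=2E$.

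Every $K$ also tracks the error in the forecast of the learner's own loss, $\xi_t=\langle\nabla_t-M(m_t),W_t\rangle\in[-2,2]$. It starts from $y_K=0$ and updates
$$
y_K\leftarrow y_K+\xi_t-\frac{\xi_t^2}{\beta_K},\qquad\text{where }\ \beta_K=2\Big(4+\sum_{\tau\in K,\ \tau<t}\xi_\tau^2\Big)^{1/2}. \tag{5}
$$

Let $\kappa$ be $|\mathcal D|$ plus the sum of the orders of all monitors, and set $L=\ln(5T\kappa)$. In both methods, $L=\Theta(\log(dnT))$.

**Choosing the action.** For a monitor with normalizer $N$, write $\widehat A=N^{-1/2}AN^{-1/2}$. Define
$$
F_t(W,m)=\alpha_t\langle M(m),W\rangle+\sum_{\text{active monitors}}\operatorname{tr}\Big[e^{\widehat Y}\ln\big(\mathbf I+\widehat X_t(m)\big)\Big],
\qquad
\alpha_t=1+\sum_{K\ni t}\frac{e^{y_K/\beta_K}}{\beta_K}.
$$
This function is linear in $W$. It is concave in $m$, because the logarithm is operator concave. Hence it has a saddle point on $\Omega\times\mathcal M_t$, with $W$ minimizing and $m$ maximizing. We need only a pair $(W_t,m_t)$ such that
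$$
\langle M(m_t),W_t-U\rangle\le\frac1T\quad\forall U\in\Omega,
\qquad
\partial_mF_t(W_t,m_t)[m-m_t]\le1\quad\forall m\in\mathcal M_t. \tag{6}
$$
An exact saddle point satisfies both inequalities with right-hand side zero.

> **Algorithm 1: Forecast and Respond**
>
> For $t=1,\dots,T$:
> 1. Initialize the monitors and $y_K$ for each $K\in\mathcal D$ that starts at $t$.
> 2. Find $(W_t,m_t)\in\Omega\times\mathcal M_t$ satisfying (6).
> 3. Play $W_t$, observe $\nabla_t$, and form $o_t$.
> 4. For every active interval, apply (3) and (5), and then relax its monitors.

Each round uses one subgradient. Section 4.7 shows that Step 2 takes $\mathrm{poly}(d,n,\log T)$ arithmetic operations and linear optimizations over $\Omega$.

### 3.2 The First Method

Here the actions $w_t$, comparators $u_t$, gradients $g_t$ and forecasts $M$ are vectors in $\mathbb R^d$, identified with diagonal matrices. Thus $D$ bounds the $\ell_\infty$-diameter of $\Omega$, and $G$ bounds $\|g_t\|_1$. Coordinates with different ranges can be rescaled beforehand.

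Fix an active interval $K$, which we omit from the notation. Let $\mathcal H$ be the set of powers of two in $[1/(2T),2dT^2]$, and define
$$
\sigma_{t,i}=\Big(\delta^2+\sum_{\tau\in K,\ \tau<t}g_{\tau,i}^2\Big)^{1/2},
\qquad
\rho_\eta(a)=\max_{|x|\le2}\Big(ax-\frac{x^2}{2\eta}\Big).
$$
The Huber function $\rho_\eta$ is even and convex, and $0\le\rho_\eta(a)\le\min\{\eta a^2/2,\,2|a|\}$.

The further components of a forecast are scalars $\bar g_i$ and $q_{i,\eta}$, for $i\in[d]$ and $\eta\in\mathcal H$. They are subject to
$$
|\bar g_i|\le\sigma_{t,i},\qquad \rho_\eta(\bar g_i)\le q_{i,\eta}\le2\sigma_{t,i}.
$$
We take $R_K=\bar g$ and $E=1$. In the outcome, $\bar g_i(o_t)$ is $g_{t,i}$ clipped to $[-\sigma_{t,i},\sigma_{t,i}]$, and $q_{i,\eta}(o_t)=\rho_\eta(\bar g_i(o_t))$.

For each pair $(i,\eta)$, we run scalar gradient descent on the forecast errors, starting from $0$:
$$
x_{t+1}^{i,\eta}=\Pi_{[-1,1]}\big[x_t^{i,\eta}-\eta\, r_{t,i}\big],\qquad r_{t,i}=\bar g_i(o_t)-\bar g_i(m_t).
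$$
Each pair has two scalar monitors. One has $X_t=-x_t^{i,\eta}\bar g_i$ and $N=2\sigma_{t,i}$. The other is a budget monitor for $q_{i,\eta}$ with $N=4\sigma_{t,i}$. Their only relaxation is the growth of $\sigma_{t,i}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every interval $I=[r,s]\subseteq[T]$ and all $u_r,\dots,u_s\in\Omega$, the first method satisfies*
$$
\mathrm{Reg}_I\le6\sum_{i=1}^d\sqrt{D\,P_{I,i}V_{I,i}}+O\Big(L^{3/2}D\sum_{i=1}^d\sqrt{V_{I,i}}+L^{5/2}DG\Big),
$$
*where $P_{I,i}=\sum_{t=r}^{s-1}|u_{t+1,i}-u_{t,i}|$ and $V_{I,i}=\sum_{t\in I}g_{t,i}^2$.*

**Remark.** A coordinate whose gradient vanishes on $I$ contributes nothing to either sum. This holds however much it drifts, and however $\Omega$ couples it to the other coordinates.

For example, let $D=G=1$ and $d=T^{1/3}$. Suppose that on $[T]$ coordinate $i$ has gradient energy of order $Ti^{-3}$ and path-length of order $i$. Then Theorem 1 gives $\widetilde O(\sqrt T)$. The Euclidean diameter can be $\sqrt d$ and the Euclidean path-length can be of order $d^2$, in which case the bound of Cutkosky (2020a) is of order $T^{11/12}$, ignoring logarithms.

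### 3.3 The Second Method

For full preconditioners, there is no known basis in which to separate the problem. We instead split each gradient according to the spectrum of the running second-moment matrix.

Let $\Lambda=\{\delta^2,2\delta^2,4\delta^2,\dots,\lambda_{\max}\}$, where $\lambda_{\max}$ is the first term that is at least $T^2$. Fix an active interval $K$, and for $\lambda>0$ define
$$
\Sigma_t=\delta^2\mathbf I+\sum_{\tau\in K,\ \tau<t}\nabla_\tau\nabla_\tau^\top,
\qquad
A_t^\lambda=\lambda\Sigma_t(\Sigma_t+\lambda\mathbf I)^{-1}=\lambda\mathbf I-\lambda^2(\Sigma_t+\lambda\mathbf I)^{-1}.
$$
The matrix $A_t^\lambda$ is positive definite and nondecreasing in $t$. It is bounded above by both $\Sigma_t$ and $\lambda\mathbf I$.

The further components of a forecast are matrices $Z^\lambda\in\mathbb R^{d\times n}$ with $\|Z^\lambda\|\le1/(2\sqrt\lambda)$, one for each $\lambda\in\Lambda$. We take
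$$
R_K=\sum_{\lambda\in\Lambda}A_t^\lambda Z^\lambda,\qquad E=1+|\Lambda|,\qquad Z^\lambda(o_t)=(\Sigma_{t+1}+2\lambda\mathbf I)^{-1}\nabla_t.
$$
This outcome belongs to $\mathcal M_t$. Indeed, $\nabla_t\nabla_t^\top\preceq\Sigma_{t+1}$ gives $\|Z^\lambda(o_t)\|^2\le\max_{x\ge0}x/(x+2\lambda)^2=1/(8\lambda)$. Also $\|A_t^\lambda Z^\lambda(o_t)\|_*\le1/2$, so $e_K(o_t)\le E$.

For each $\lambda\in\Lambda$ and each block length $h\in\{1,2,4,\dots,|K|\}$, there is a monitor of order $d+n$ with
$$
X_t=\begin{pmatrix}0&A_t^\lambda Z^\lambda\\ (A_t^\lambda Z^\lambda)^\top&0\end{pmatrix},
\qquad
N=\begin{pmatrix}A_t^\lambda&0\\0&\mathbf I\end{pmatrix}.
$$
The requirement $-N/2\preceq X_t\preceq N/2$ holds because $\|(A_t^\lambda)^{1/2}Z^\lambda\|\le1/2$. Whenever $t$ is a multiple of $h$, the monitor *folds* the block it has just finished:
$$
Y=\begin{pmatrix}B&S\\S^\top&-C\end{pmatrix}\quad\longmapsto\quad
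\begin{pmatrix}B+S(L\mathbf I+C)^{-1}S^\top&0\\0&0\end{pmatrix}. \tag{7}
$$
At the end of every round, it replaces $A_t^\lambda$ by $A_{t+1}^\lambda$ in $N$. We check in Section 4.4 that folding is a relaxation.

We measure the drift of the comparators by their quadratic variation
$$
\mathrm{Var}_I(H)=\max_{k}\ \max_{r\le t_0<\dots<t_k\le s}\ \sum_{j=1}^k\|U_{t_j}-U_{t_{j-1}}\|_H^2.
$$
For $U,U'\in\Omega$ we have $\|U-U'\|_H^2\le D\|H(U-U')\|_*$. By the triangle inequality, $\mathrm{Var}_I(H)$ is therefore at most the middle term of (1).

**Theorem 2.** *Under Assumptions 1 and 2, for every interval $I=[r,s]\subseteq[T]$ and all $U_r,\dots,U_s\in\Omega$, the second method satisfies*
$$
\mathrm{Reg}_I\le O(L^3)\Big(DG+\inf_{H\succ0}\Big\{D^2\operatorname{tr}H+\mathrm{Var}_I(H)+\sum_{t\in I}\|\nabla_t\|_{H^{-1}}^2\Big\}\Big).
$$

**Remark.** For row vectors, Theorem 2 recovers the bounds of Zhang et al. (2020) and Cutkosky (2020a) up to logarithms. For a constant comparator, the infimum equals $2D\operatorname{tr}V_I^{1/2}$, the bound of full-matrix AdaGrad and one-sided Shampoo.

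For a new consequence, suppose the columns of all increments $U_{t+1}-U_t$ lie in an unknown subspace with orthogonal projector $\Pi$. Let $P_I=\sum_t\|U_{t+1}-U_t\|_*$. The choice $H^{-1}=DV_I^{-1/2}+\eta\Pi$, taken as a limit if $V_I$ is singular, has $\mathrm{Var}_I(H)\le DP_I/\eta$. Optimizing $\eta$ gives
$$
\mathrm{Reg}_I=\widetilde O\Big(DG+D\operatorname{tr}V_I^{1/2}+\sqrt{DP_I\operatorname{tr}(\Pi V_I)}\Big).
$$
The path-length multiplies only the gradient energy inside the subspace of the drift, and this subspace may differ between intervals.

**Remark.** Both methods can use a hint $\nabla_t'$ that is available before round $t$ and satisfies $\|\nabla_t-\nabla_t'\|_*\le G$. Add $\alpha_t\langle\nabla_t',W\rangle$ to $F_t$, and build the outcomes, monitors and $\xi_t$ from $\nabla_t-\nabla_t'$. The first condition in (6) then concerns $\nabla_t'+M(m_t)$, and the proofs are otherwise unchanged. Both theorems hold with $\nabla_t-\nabla_t'$ in place of $\nabla_t$.

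### 3.4 Lower Bounds

**Theorem 3.** *Fix $D,G>0$ and the parameters in (i) or (ii). For all sufficiently large $T$ and every learner, possibly randomized, there are linear losses satisfying Assumption 1 and comparators with the following properties on $I=[T]$.*

*(i) Let $\Omega=[-D/2,D/2]^d$, and let $P_i,V_i\ge0$ be arbitrary. Then $V_{I,i}=V_i$ and $P_{I,i}\le P_i$ for all $i$, and*
$$
\mathbb E\,\mathrm{Reg}_I\ge\frac14\sum_{i=1}^d\sqrt{D(D+P_i)V_i}.
$$

*(ii) Let $\Omega=\{W:\|W\|\le D/2\}$, and let $Q,V\succeq0$ be arbitrary $d\times d$ matrices. Then $V_I=V$ and $\mathrm{Var}_I(H)\le\operatorname{tr}(HQ)$ for all $H\succ0$, and*
$$
\mathbb E\,\mathrm{Reg}_I\ge\frac1{2\sqrt2}\,\|Q^{1/2}V^{1/2}\|_*.
$$

**Remark.** By (i), the path term in Theorem 1 is optimal up to an absolute constant.

To compare (ii) with Theorem 2, take $H=Q^{-1/2}(Q^{1/2}VQ^{1/2})^{1/2}Q^{-1/2}$, again as a limit if $V$ is singular. Then $\operatorname{tr}(HQ)=\operatorname{tr}(H^{-1}V)=\|Q^{1/2}V^{1/2}\|_*$. If $Q\succeq D^2\mathbf I$ and $\operatorname{tr}V^{1/2}\ge G$, Theorem 2 thus gives regret $O(L^3)\|Q^{1/2}V^{1/2}\|_*$. The second method is therefore nearly minimax optimal for all such pairs $(Q,V)$ at once, including pairs that do not commute.

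## 4 Analysis

For $H\succ0$, the Cauchy–Schwarz inequality gives $\|A\|_*^2\le\operatorname{tr}(H)\,\|A\|_{H^{-1}}^2$. Applying this to $A=V_K^{1/2}$, and then to each $\nabla_t$ with $H\to V_K^{1/2}$, we obtain
$$
2\operatorname{tr}V_K^{1/2}\le\operatorname{tr}H+\operatorname{tr}(H^{-1}V_K),
\qquad
\sum_{t\in K}\|\nabla_t\|_*^2\le\big(\operatorname{tr}V_K^{1/2}\big)^2. \tag{8}
$$
The maximal members of $\mathcal D$ contained in an interval $I$ form a partition of $I$, with at most two of each length. We call these $O(L)$ intervals the *pieces* of $I$.

### 4.1 Proof of Theorem 1

We begin with two lemmas that apply to both methods.

**Lemma 1.** *Throughout Algorithm 1, every monitor satisfies $Y\preceq LN$, and every $K\in\mathcal D$ satisfies $y_K\le L\beta_K$.*

Consider a scalar monitor whose only relaxations increase its normalizer, and let $N_t$ be the normalizer in round $t$. By (3) and Lemma 1,
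$$
\sum_{t\in K}\big(X_t(o_t)-X_t(m_t)\big)\le\sum_{t\in K}\frac{X_t(o_t)^2}{N_t}+L\max_{t\in K}N_t. \tag{9}
$$
For a budget monitor we have $q^2/N_t\le q/2$, so
$$
\sum_{t\in K}q(m_t)\le\frac32\sum_{t\in K}q(o_t)+L\max_{t\in K}N_t. \tag{10}
$$

**Lemma 2.** *For every $K\in\mathcal D$ and all comparators in $\Omega$,*
$$
\mathrm{Reg}_K\le\sum_{t\in K}\langle R_K(m_t)-R_K(o_t),U_t\rangle+\frac52\sum_{t\in K}e_K(o_t)+O\big(L\operatorname{tr}V_K^{1/2}+L^{3/2}+EL\big).
$$

For the first method, the first sum in Lemma 2 equals $-\sum_i\sum_t r_{t,i}u_{t,i}$. Fix $K$, $i$ and $\eta$, and drop these indices. Let $P=P_{K,i}$ and $\sigma=(\delta^2+V_{K,i})^{1/2}$.

The optimality condition for the projection gives
$$
r_t(x_{t+1}-u_t)\le\frac{(x_t-u_t)^2-(x_{t+1}-u_t)^2-(x_t-x_{t+1})^2}{2\eta}.
$$
We add $r_t(x_t-x_{t+1})$ to both sides and sum over $t$. Using $|x_t-x_{t+1}|\le2$ and $(x-u_{t+1})^2-(x-u_t)^2\le4|u_{t+1}-u_t|$ for $|x|\le1$, we get
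$$
\sum_{t\in K}r_t(x_t-u_t)\le\frac{1+4P}{2\eta}+\sum_{t\in K}\rho_\eta(r_t). \tag{11}
$$

The definition of $\rho_\eta$ implies $\rho_\eta(2a)\le4\rho_\eta(a)$. By convexity, $\rho_\eta(a-b)\le2\rho_\eta(a)+2\rho_\eta(b)$. Applying (10) to $q_{i,\eta}$ therefore yields
$$
\sum_{t\in K}\rho_\eta(r_t)\le5\sum_{t\in K}\rho_\eta(\bar g(o_t))+8L\sigma\le\frac52\eta\sigma^2+8L\sigma. \tag{12}
$$

Since $|\bar g(o_t)|\le\min\{\sigma_t,|g_t|\}$, we have
$$
\sigma_{t+1}-\sigma_t\ge\sqrt{\sigma_t^2+\bar g(o_t)^2}-\sigma_t\ge\frac{\bar g(o_t)^2}{3\sigma_t}.
$$
Hence (9), applied to the other monitor of the pair $(i,\eta)$, gives
$$
-\sum_{t\in K}x_tr_t\le\sum_{t\in K}\frac{\bar g(o_t)^2}{2\sigma_t}+2L\sigma\le4L\sigma. \tag{13}
$$

Combining (11)–(13), we have for every $\eta\in\mathcal H$
$$
-\sum_{t\in K}r_tu_t\le\frac{1+4P}{2\eta}+\frac52\eta\sigma^2+12L\sigma.
$$
Because $\delta\le\sigma\le T$ and $P\le T$, the value $\eta^*=\sqrt{1+4P}/(2\sigma)$ lies in $[1/(2T),dT^2]$. Choose $\eta\in\mathcal H\cap[\eta^*,2\eta^*]$. The first two terms then total at most $3\sigma\sqrt{1+4P}$, and so
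$$
-\sum_{t\in K}r_tu_t\le6\sqrt{P_{K,i}V_{K,i}}+6\delta\sqrt T+15L\big(\delta+\sqrt{V_{K,i}}\big).
$$

It remains to bound the clipped parts. We have $|g_{t,i}-\bar g_i(o_t)|\le\sigma_{t+1,i}-\sigma_{t,i}$, which telescopes to $\sum_te_K(o_t)\le\sum_i\sqrt{V_{K,i}}$. This last sum is also $\operatorname{tr}V_K^{1/2}$. As $d\delta=1/T$, Lemma 2 gives
$$
\mathrm{Reg}_K\le6\sum_i\sqrt{P_{K,i}V_{K,i}}+O\Big(L\sum_i\sqrt{V_{K,i}}+L^{3/2}\Big).
$$
Summing over the pieces of $I$ and applying Cauchy–Schwarz in each coordinate proves the theorem. ∎

### 4.2 Proof of Lemma 1

Consider the potential
$$
\Psi=\sum_{K\in\mathcal D}e^{y_K/\beta_K}+\sum_{\text{all monitors}}\operatorname{tr}e^{\widehat Y}.
$$
Intervals that have not started are counted with $y_K=0$ and $Y=0$, and those that have ended keep their final state. Initially $\Psi=\kappa$.

We show that in each round the updates raise $\Psi$ by at most $3$. We also show that, as long as $\Psi\le e^L$, the relaxations raise it by at most $\kappa$. By induction, $\Psi\le\kappa+T(\kappa+3)\le e^L$ at all times, which implies the lemma.

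**Updates.** Fix an active monitor, and let $A=\widehat X_t(o_t)$ and $B=\widehat X_t(m_t)$. Both have norm at most $1/2$, so $A-A^2\preceq\ln(\mathbf I+A)$ and $\ln(\mathbf I+B)\preceq B$. The trace exponential is monotone. Thus, after (3), the monitor contributes
$$
\operatorname{tr}\exp\big(\widehat Y+A-A^2-B\big)\le\phi(A):=\operatorname{tr}\exp\big(\widehat Y-\ln(\mathbf I+B)+\ln(\mathbf I+A)\big).
$$
Lieb's theorem (Lieb, 1973, Theorem 6) states that $X\mapsto\operatorname{tr}\exp(C+\ln X)$ is concave on positive definite matrices, for each symmetric $C$. So $\phi$ lies below its tangent at $B$:
$$
\phi(A)\le\operatorname{tr}e^{\widehat Y}+\frac{\mathrm d}{\mathrm d\theta}\Big|_{\theta=0}\operatorname{tr}\Big[e^{\widehat Y}\ln\big(\mathbf I+B+\theta(A-B)\big)\Big].
$$
The last term is the derivative of this monitor's summand in $F_t$, taken at $m_t$ in the direction $o_t-m_t$.

Next, $|\xi_t/\beta_K|\le1/2$ and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. So (5) raises $\sum_Ke^{y_K/\beta_K}$ by at most $(\alpha_t-1)\xi_t$. By (6), the total increase is at most
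$$
\partial_mF_t(W_t,m_t)[o_t-m_t]-\xi_t\le3.
$$

**Relaxations.** By Sylvester's law of inertia, $n_+(Y-zN)$ is the number of eigenvalues of $\widehat Y$ above $z$. If $\Psi\le e^L$, this number is zero at $z=L$, and by (4) it remains zero after the relaxation. The inequality in (4) therefore holds for all $z>0$.

Consequently, the $j$-th largest new eigenvalue is at most the maximum of $0$ and the $j$-th largest old eigenvalue. So $\operatorname{tr}e^{\widehat Y}$ grows by at most the order of the monitor. In the same way, increasing $\beta_K$ raises $e^{y_K/\beta_K}$ by at most $1$. The total increase is at most $\kappa$. ∎

### 4.3 Proof of Lemma 2

By convexity and the first condition in (6),
$$
f_t(W_t)-f_t(U_t)\le\langle\nabla_t,W_t-U_t\rangle\le\xi_t+\frac1T+\langle M(m_t)-\nabla_t,U_t\rangle.
$$
Since $\|U_t\|\le1$, the constraints (2) give
$$
\langle M(m_t)-\nabla_t,U_t\rangle\le\langle R_K(m_t)-R_K(o_t),U_t\rangle+e_K(m_t)+e_K(o_t).
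$$
By (10), the last two terms sum over $K$ to at most $\frac52\sum_te_K(o_t)+2EL$.

To bound $\sum_t\xi_t$, let $v=\sum_{t\in K}\xi_t^2$. Using (2), the budget monitor for $\nu$, and (8),
$$
v\le2\sum_{t\in K}\big(\nu(o_t)+\nu(m_t)\big)\le5\big(\operatorname{tr}V_K^{1/2}\big)^2+4L.
$$
In round $t$ we have $\beta_K\ge2(\sum_{\tau\in K,\tau\le t}\xi_\tau^2)^{1/2}$, so the terms $\xi_t^2/\beta_K$ sum to at most $\sqrt v$. Lemma 1 and (5) now give
$$
\sum_{t\in K}\xi_t\le\sqrt v+2L\sqrt{4+v}=O\big(L\operatorname{tr}V_K^{1/2}+L^{3/2}\big).\qquad∎
$$

### 4.4 Proof of Theorem 2

We first check that folding is a relaxation. By (3), the matrix $C$ in (7) is positive semidefinite. For $z\in(0,L]$, taking a Schur complement shows that $Y-zN$ is congruent to
$$
\operatorname{diag}\big(B-zA_t^\lambda+S(z\mathbf I+C)^{-1}S^\top,\ -z\mathbf I-C\big).
$$
After folding, $Y-zN$ equals
$$
\operatorname{diag}\big(B-zA_t^\lambda+S(L\mathbf I+C)^{-1}S^\top,\ -z\mathbf I\big).
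$$
Both lower blocks are negative definite, and the upper block has not increased. Thus (4) holds, and Lemmas 1 and 2 apply.

Fix $K\in\mathcal D$. Let $\Sigma=\delta^2\mathbf I+V_K$ and $A^\lambda=\lambda\Sigma(\Sigma+\lambda\mathbf I)^{-1}$ be the final values of $\Sigma_t$ and $A_t^\lambda$. Write $Z_t^\lambda=Z^\lambda(o_t)$ and $\Xi_t^\lambda=A_t^\lambda Z_t^\lambda$. The next lemma collects the properties of the spectral splitting.

**Lemma 3.** *For each $\lambda\in\Lambda$,*
$$
\sum_{t\in K}\Xi_t^\lambda(\Xi_t^\lambda)^\top\preceq10A^\lambda,
\qquad
\sum_{t\in K}\|Z_t^\lambda\|_{A_t^\lambda}^2\le\frac{\operatorname{tr}A^\lambda}{2\lambda}.
$$
*Moreover,*
$$
\sum_{\lambda\in\Lambda}\frac{\operatorname{tr}A^\lambda}{\sqrt\lambda}\le7\operatorname{tr}\Sigma^{1/2},
\qquad
\sum_{t\in K}e_K(o_t)\le2+4\operatorname{tr}\Sigma^{1/2}.
$$

**The forecast errors.** Below, $J$ ranges over the members of $\mathcal D$ contained in $K$. Define
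$$
S_J^\lambda=\sum_{t\in J}A_t^\lambda\big(Z_t^\lambda-Z^\lambda(m_t)\big),
\qquad
C_J^\lambda=\sum_{t\in J}(Z_t^\lambda)^\top A_t^\lambda Z_t^\lambda.
$$
For the monitor $(\lambda,h)$, the last term of (3) is
$$
X_t(o_t)N^{-1}X_t(o_t)=\operatorname{diag}\big(\Xi_t^\lambda(\Xi_t^\lambda)^\top,\ (Z_t^\lambda)^\top A_t^\lambda Z_t^\lambda\big).
$$
When this monitor folds a block $J$, the matrices $S$ and $C$ in (7) are therefore $S_J^\lambda$ and $C_J^\lambda$. Now take the upper left block of $Y\preceq LN$ at the end of $K$, and apply Lemma 3. This gives
$$
\sum_{|J|=h}S_J^\lambda\big(L\mathbf I+C_J^\lambda\big)^{-1}(S_J^\lambda)^\top\preceq(L+10)A^\lambda. \tag{14}
$$
Because (14) is a matrix inequality, we may test it against a preconditioner chosen in hindsight.

**The comparators.** Fix $H\succ0$. Set $\Theta_K=U_{\min K}$. For $J\subsetneq K$ with dyadic parent $J'$, set $\Theta_J=U_{\min J}-U_{\min J'}$. Then $U_t=\sum_{J\ni t}\Theta_J$ and $\|\Theta_J\|\le1$. In particular,
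$$
\sum_{t\in K}\langle R_K(m_t)-R_K(o_t),U_t\rangle=-\sum_{\lambda\in\Lambda}\sum_h\sum_{|J|=h}\langle S_J^\lambda,\Theta_J\rangle. \tag{15}
$$
For a fixed $h<|K|$, the matrices $\Theta_J$ with $|J|=h$ are zero or increments over disjoint time ranges. Also $\|\Theta_K\|_H^2\le\operatorname{tr}H$. With $H_\delta=H+\delta\mathbf I$, and using $\|\Theta_J\|_F^2\le d$, we get
$$
\sum_{|J|=h}\|\Theta_J\|_{H_\delta}^2\le\mathrm{Var}_K(H)+\mathbf 1\{h=|K|\}\operatorname{tr}H+\frac1h. \tag{16}
$$

**Combining the two.** Fix $\lambda$ and $h$, and let $\widetilde H=(H_\delta^{-1}+\lambda^{-1/2}\mathbf I)^{-1}$. This matrix is bounded above by both $H_\delta$ and $\sqrt\lambda\,\mathbf I$. Young's inequality gives
$$
2|\langle S_J^\lambda,\Theta_J\rangle|\le\operatorname{tr}\Big[\widetilde H^{-1}S_J^\lambda(L\mathbf I+C_J^\lambda)^{-1}(S_J^\lambda)^\top\Big]+\operatorname{tr}\Big[\Theta_J^\top\widetilde H\Theta_J(L\mathbf I+C_J^\lambda)\Big].
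$$
The second trace is at most $L\|\Theta_J\|_{H_\delta}^2+\sqrt\lambda\operatorname{tr}C_J^\lambda$. Summing over $J$, and using (14) and Lemma 3,
$$
2\sum_{|J|=h}|\langle S_J^\lambda,\Theta_J\rangle|\le(L+10)\operatorname{tr}(H_\delta^{-1}A^\lambda)+(L+11)\frac{\operatorname{tr}A^\lambda}{\sqrt\lambda}+L\sum_{|J|=h}\|\Theta_J\|_{H_\delta}^2. \tag{17}
$$
Since $A^\lambda\preceq\Sigma$ and $d\delta\le1/h$, we have $\operatorname{tr}(H_\delta^{-1}A^\lambda)\le\operatorname{tr}(H^{-1}V_K)+1/h$.

There are $O(L)$ values of $\lambda$ and $O(L)$ values of $h$, and $\sum_h1/h\le2$. By (16), (17) and Lemma 3, the quantity in (15) is at most
$$
O(L^3)\big(\mathrm{Var}_K(H)+\operatorname{tr}(H^{-1}V_K)\big)+O(L^2)\big(1+\operatorname{tr}H+\operatorname{tr}\Sigma^{1/2}\big).
$$
We insert this into Lemma 2, together with the bound on $\sum_te_K(o_t)$ from Lemma 3. Using $E=O(L)$, $\operatorname{tr}\Sigma^{1/2}\le\operatorname{tr}V_K^{1/2}+1$ and (8), we obtain
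$$
\mathrm{Reg}_K\le O(L^3)\big(\mathrm{Var}_K(H)+\operatorname{tr}(H^{-1}V_K)\big)+O(L^2)(1+\operatorname{tr}H).
$$

Finally, sum over the $O(L)$ pieces of $I$, for which $\sum_K\mathrm{Var}_K(H)\le\mathrm{Var}_I(H)$ and $\sum_KV_K=V_I$. The algorithm does not depend on $H$, so we may take the infimum. ∎

### 4.5 Proof of Lemma 3

For $\mu>0$, define
$$
\Gamma_t^\mu=\mu(\Sigma_{t+1}+\mu\mathbf I)^{-1}\nabla_t,\qquad \Delta_t^\mu=A_{t+1}^\mu-A_t^\mu.
$$
Let $\Phi=(\Sigma_t+\mu\mathbf I)^{-1}$ and $\Phi_+=(\Sigma_{t+1}+\mu\mathbf I)^{-1}$. Applying the resolvent identity twice gives
$$
\Phi-\Phi_+=\Phi_+\nabla_t\nabla_t^\top\Phi_++\Phi_+\nabla_t\nabla_t^\top\Phi\,\nabla_t\nabla_t^\top\Phi_+\succeq\Phi_+\nabla_t\nabla_t^\top\Phi_+.
$$
Since $\Delta_t^\mu=\mu^2(\Phi-\Phi_+)$, it follows that
$$
\Gamma_t^\mu(\Gamma_t^\mu)^\top\preceq\Delta_t^\mu\preceq\mu\mathbf I,\qquad\sum_{t\in K}\Delta_t^\mu\preceq A^\mu. \tag{18}
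$$
The scalar identity $\frac{2\lambda}{x+2\lambda}-\frac{\lambda}{x+\lambda}=\frac{\lambda x}{(x+\lambda)(x+2\lambda)}$ shows that $\Gamma_t^{2\lambda}-\Gamma_t^\lambda=A_{t+1}^\lambda Z_t^\lambda$. Equivalently,
$$
\Xi_t^\lambda=\Gamma_t^{2\lambda}-\Gamma_t^\lambda-\Delta_t^\lambda Z_t^\lambda. \tag{19}
$$

**First claim.** We have $(\Delta_t^\lambda Z_t^\lambda)(\Delta_t^\lambda Z_t^\lambda)^\top\preceq(\Delta_t^\lambda)^2/(4\lambda)\preceq\Delta_t^\lambda/4$. By (18), (19) and the convexity of $X\mapsto XX^\top$,
$$
\Xi_t^\lambda(\Xi_t^\lambda)^\top\preceq3\Big(\Delta_t^{2\lambda}+\frac54\Delta_t^\lambda\Big).
$$
Summing over $t$ and using $A^{2\lambda}\preceq2A^\lambda$ proves the claim.

**Second claim.** Since $Z_t^\lambda=\Gamma_t^{2\lambda}/(2\lambda)$ and $A_t^\lambda\preceq\lambda\mathbf I$,
$$
\sum_{t\in K}\|Z_t^\lambda\|_{A_t^\lambda}^2\le\frac1{4\lambda}\sum_{t\in K}\|\Gamma_t^{2\lambda}\|_F^2\le\frac{\operatorname{tr}A^{2\lambda}}{4\lambda}\le\frac{\operatorname{tr}A^\lambda}{2\lambda}.
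$$

**Third claim.** For each eigenvalue $x$ of $\Sigma$, summing two geometric series gives
$$
\sum_{\lambda\in\Lambda}\frac{\sqrt\lambda\,x}{x+\lambda}\le\sum_{\lambda\le x}\sqrt\lambda+\sum_{\lambda>x}\frac{x}{\sqrt\lambda}\le\frac{2\sqrt x}{1-2^{-1/2}}\le7\sqrt x.
$$

**Fourth claim.** Summing (19) over $\lambda$ telescopes to
$$
\nabla_t-R_K(o_t)=\Gamma_t^{\delta^2}+\big(\nabla_t-\Gamma_t^{2\lambda_{\max}}\big)+\sum_{\lambda\in\Lambda}\Delta_t^\lambda Z_t^\lambda.
$$
By (18), the first term has nuclear norm at most $d\delta=1/T$. The second term equals $\Sigma_{t+1}(\Sigma_{t+1}+2\lambda_{\max}\mathbf I)^{-1}\nabla_t$, so its nuclear norm is at most $(T+1)/(2T^2)\le1/T$. Finally, $\|\Delta_t^\lambda Z_t^\lambda\|_*\le\operatorname{tr}\Delta_t^\lambda/(2\sqrt\lambda)$. Summing over $t$, and using (18) and the third claim, completes the proof. ∎

### 4.6 Proof of Theorem 3

Both parts use one construction, based on vectors $p_j,v_j\in\mathbb R^d$ and positive integers $k_j$ for $j\in[d]$. In part (ii), each vector is placed in the first column of an otherwise zero matrix.

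The game has $d$ phases, followed by zero losses during which the comparator stays fixed. Phase $j$ consists of $k_j$ blocks of $\tau$ rounds, with gradients
$$
\nabla_t=\frac{\epsilon_tv_j}{\sqrt{k_j\tau}},
$$
where the $\epsilon_t$ are independent uniform signs. We take $\tau$ large enough for Assumption 1 to hold, and $T\ge\tau\sum_jk_j$.

On each block of phase $j$, the comparator is $-p_j$ if the signs in that block have a nonnegative sum, and $p_j$ otherwise. The learner's expected loss is zero. By Khintchine's inequality, $\mathbb E|\epsilon_1+\dots+\epsilon_\tau|\ge\sqrt{\tau/2}$. Hence, whenever the right-hand side is nonnegative,
$$
\mathbb E\,\mathrm{Reg}_I\ge\sum_{j=1}^d\sqrt{k_j/2}\ \langle p_j,v_j\rangle. \tag{20}
$$
Some fixed choice of the signs attains at least this average.

For (i), let $p_j$ and $v_j$ be $D/2$ and $\sqrt{V_j}$ times the $j$-th unit vector, and let $k_j=1+\lfloor P_j/D\rfloor$. Extend coordinate $j$ of the comparator by constants before and after phase $j$, which does not change its loss. Then $V_{I,j}=V_j$ and $P_{I,j}\le(k_j-1)D\le P_j$. Since $k_j\ge(1+P_j/D)/2$, the bound follows from (20).

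For (ii), choose an orthogonal matrix $O$ with $\operatorname{tr}(Q^{1/2}V^{1/2}O)=\|Q^{1/2}V^{1/2}\|_*$. Let all $k_j$ equal an integer $k\ge\max\{1,\|Q\|/D^2\}$. Let $v_j$ be the columns of $V^{1/2}O$, and let $p_j$ be the columns of $Q^{1/2}/(2\sqrt k)$. Then $\pm p_j\in\Omega$ and $V_I=\sum_jv_jv_j^\top=V$.

In any chain $t_0<t_1<\cdots$, a nonzero increment of the comparator joins two different blocks, and each block is an endpoint of at most two such increments. Therefore
$$
\mathrm{Var}_I(H)\le4k\sum_{j=1}^d\|p_j\|_H^2=\operatorname{tr}(HQ).
$$
The right-hand side of (20) equals $\|Q^{1/2}V^{1/2}\|_*/(2\sqrt2)$. ∎

### 4.7 Running Time

We first show that a duality gap of at most $\varepsilon=e^{-L}/8$ for $F_t$ implies (6). The first condition follows from $\alpha_t\ge1$ and $\varepsilon\le1/T$.

For the second condition, consider a segment in $\mathcal M_t$ parametrized by $[0,1]$. By the integral formula for the matrix logarithm, the second derivative of $\ln(\mathbf I+\widehat X_t)$ along it has norm at most $2\int_0^\infty(x+1/2)^{-3}\,\mathrm dx=4$. Since $\Psi\le e^L$, the second derivative of $F_t(W_t,\cdot)$ is at least $-4e^L$. If a directional derivative in (6) exceeded $1$, a step of length $e^{-L}/4$ would increase $F_t$ by more than $\varepsilon$, which is impossible.

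To reach this gap, we use the ellipsoid method with accuracy certificates (Nemirovski et al., 2010). Its input is a convex body $\mathcal M$ with a separation oracle, and a bounded vector field $\psi$ on $\mathcal M$. It returns points $m^j\in\mathcal M$ and convex weights $\theta_j$ such that
$$
\sum_j\theta_j\langle\psi(m^j),m-m^j\rangle\le\varepsilon\quad\text{for all }m\in\mathcal M.
$$
Its cost is polynomial in the dimension and in the logarithms of $1/\varepsilon$, the bound on $\psi$, the outer radius and the inverse inner radius.

We apply it to $\mathcal M_t$ with $\psi(m)=\partial_mF_t(W(m),m)$, where $W(m)$ minimizes $\langle M(m),\cdot\rangle$ over $\Omega$. The set $\mathcal M_t$ has explicit convex constraints and dimension $O(dnL^2)$, and the four other quantities are at most $\mathrm{poly}(dnT)$. Put $W_t=\sum_j\theta_jW(m^j)$ and $m_t=\sum_j\theta_jm^j$. By linearity in $W$ and concavity in $m$, all $W\in\Omega$ and $m\in\mathcal M_t$ satisfy
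$$
F_t(W_t,m)\le\sum_j\theta_jF_t(W(m^j),m^j)+\varepsilon\le F_t(W,m_t)+\varepsilon.
$$
This is the required gap.

## 5 Conclusion and Future Work

We have answered the question of Zhang, Lu and Yang (2020) on data-dependent guarantees for dynamic and adaptive regret. On any compact convex domain, one polynomial-time algorithm competes on every interval with the preconditioner best suited to that interval's gradients and drift. The resulting rate is optimal up to logarithmic factors, and in the diagonal case the path term is optimal up to a constant.

Three questions remain. First, our logarithmic factors exceed the $\sqrt{\log T}$ known for worst-case Euclidean bounds, and we do not know their optimal powers. Second, each round solves a saddle-point problem, which costs much more than an AdaGrad step. Third, our analysis covers preconditioners that act on one side of a matrix action, and the corresponding guarantee for two-sided Kronecker preconditioners is open.
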